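# Sharp $L^q$ and maximum norm error estimates for control constrained optimal control problems on anisotropic tetrahedral meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A box-constrained linear-quadratic elliptic control problem with Dirichlet or Neumann conditions is posed on a non-convex Lipschitz prism. It is discretized with piecewise constant controls and linear elements on anisotropically graded tetrahedral meshes of tensor product type, and the control is post-processed. Second order convergence in $L^2$ is known. We determine the order in $L^q$ for $2\le q\le\infty$. Let $\alpha$ be the smallest difference between singular exponent and grading parameter at the vertical edges, and assume $\alpha>0$. For bounded desired states, and without a condition on the active set, the error is $O(h^{\min\{2,\,1+\alpha+2/q\}})$, with an additional logarithmic factor only at $q=2/(1-\alpha)$. The exponent is attained on a suitable admissible mesh family. In particular, the grading condition alone never guarantees second order in the maximum norm.

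**Key Words.** Optimal control, control constraints, edge singularities, anisotropic finite elements, maximum norm estimates, superconvergence.

**AMS subject classification.** 65N30, 65N15, 49M25

## 1 Introduction

The subject of this paper is the problem

$$\min_{u\in U^{\rm ad}}J(u),\qquad J(u)=\frac12\|Su-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2, \tag{1.1}$$

with $\nu>0$, $y_d\in L^\infty(\Omega)$ and $U^{\rm ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}$ for real numbers $u_a<u_b$. The state $y=Su$ is the weak solution of $Ly:=-\Delta y+ky=u$, where either

$$k=0\ \text{ and }\ y=0\text{ on }\partial\Omega,\qquad\text{or}\qquad k=1\ \text{ and }\ \partial_ny=0\text{ on }\partial\Omega .$$

The domain is $\Omega=G\times(0,z_0)$. Its cross-section $G$ is a bounded Lipschitz polygon with corners $c_j$ and angles $\omega_j\ne\pi$, at least one of which exceeds $\pi$. We put $\lambda_j=\pi/\omega_j$. Since $S$ is self-adjoint, the solution is characterized by

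$$\bar y=S\bar u,\qquad \bar p=S(\bar y-y_d),\qquad \bar u=\Pi(-\bar p/\nu), \tag{1.2}$$

where $\Pi$ is the projection of $\mathbb R$ onto $[u_a,u_b]$.

Second order approximations of $\bar u$ in $L^2(\Omega)$ are provided by the variational discretization of Hinze [18] and by the method of Meyer and Rösch [21]. The latter computes a piecewise constant control and then inserts the discrete adjoint state into the projection formula. The result is denoted by $\tilde u_h$. This method was analysed on isotropic graded meshes in [5, 8].

The closest predecessor of our work is the paper of Apel, Sirch and Winkler [7]. They treat a prism with one reentrant edge and anisotropic tetrahedral meshes with grading parameter $\mu<\lambda$, and prove

$$\|\bar y-\bar y_h\|_{L^2(\Omega)}+\|\bar p-\bar p_h\|_{L^2(\Omega)}+\|\bar u-\tilde u_h\|_{L^2(\Omega)}\le ch^2. \tag{1.3}$$

They assume that $y_d$ is Hölder continuous and that the elements on which $\bar u$ has a kink have total volume $O(h)$. The underlying finite element estimate [6] was extended to the Dirichlet problem in general polyhedra in [2], again in $H^1$ and $L^2$.

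In plane polygons, grading with $\mu_j<\lambda_j/2$ gives second order in the maximum norm up to logarithms [3, 4]. For non-convex polyhedra, pointwise stability is known on non-obtuse quasi-uniform meshes [16]. On the other hand, Kopteva [19, 20] found anisotropic triangulations on which linear elements are pointwise less accurate than interpolation. We know of no previous determination of the order in $L^q$, $q>2$, on the meshes of [7].

Let $\mu_j\in(0,1]$ be the grading parameter at $c_j$, and assume throughout that $\mu_j<\lambda_j$. Convex corners may thus be left ungraded. Define

$$\alpha=\min_j(\lambda_j-\mu_j)\in(0,1),\qquad q^*=\frac2{1-\alpha}>2,\qquad \ell=|\ln h|,$$

$$\varepsilon_q(h)=\begin{cases}h^2,&2\le q<q^*,\\ h^2\ell^{1/q^*},&q=q^*,\\ h^{1+\alpha+2/q},&q^*<q\le\infty.\end{cases}$$

Our main result, Theorem 3.4, is

$$\|\bar y-\bar y_h\|_{L^q(\Omega)}+\|\bar p-\bar p_h\|_{L^q(\Omega)}+\|\bar u-\tilde u_h\|_{L^q(\Omega)}\le c\,\varepsilon_q(h)\big(\|\bar u\|_{L^\infty(\Omega)}+\|y_d\|_{L^\infty(\Omega)}\big). \tag{1.4}$$

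For the same method and the same meshes, (1.3) therefore holds in stronger norms, with merely bounded $y_d$ and without the condition on the kinks. We also prove a pointwise bound, which is $O(h^2\ell^2)$ at a fixed distance from the vertical edges.

Theorem 3.5 shows that the power of $h$ in (1.4) cannot be improved for any $q$ on this class of meshes. For an L-shaped cross-section with $\mu=1/3$ at the reentrant corner, for instance, the guaranteed order is two for $q<3$ and exactly $4/3$ for $q=\infty$.

The upper bounds use weighted norms in the manner of Rannacher and Scott [23], but only on scales above the long element diameter $h$. We estimate mean oscillations of the error by a maximal function; related ideas for isotropic meshes appear in [14, 13]. Below the scale $h$ we argue on horizontal slices and use an estimate of Meyers type [22]. The kinks of the control are handled with Savaré's observation [24] that truncation preserves the class of functions whose Hessian is a measure. The lower bound follows Kopteva's idea of reading the Galerkin equations as a difference scheme.

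Section 2 provides the regularity results. Section 3 describes the discretization and derives (1.4) from a finite element estimate and a supercloseness property. These are proved in Sections 4–6. Section 7 contains the example that proves sharpness.

The constants $c$ may depend on $\Omega$, $\nu$, $q$, the $\mu_j$ and the mesh constants. They do not depend on $h$, which is always assumed sufficiently small.

## 2 Regularity results

Write $x=(x',x_3)$, and let $\nabla'$ and $\Delta'$ act on $x'$. Set

$$r_j=|x'-c_j|,\qquad r=\min_jr_j,\qquad \gamma=\prod_jr_j^{1-\mu_j},\qquad \mathcal Dv=\gamma|\nabla'^2v|+|\nabla\partial_3v| .$$

We extend functions in $x_3$ by odd reflection in the Dirichlet case and by even reflection in the Neumann case. The state equation becomes the same equation on the periodic cylinder $\mathcal C=G\times(\mathbb R/2z_0\mathbb Z)$, with boundary conditions on the lateral faces only. In Sections 2, 4 and 5 we work on $\mathcal C$ with arbitrary right-hand sides.

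The energy space is $V$, the bilinear form is $a(v,w)=(\nabla v,\nabla w)+k(v,w)$, and $\|\cdot\|$ is the $L^2$ norm. Distances are periodic, $\rho_0=\operatorname{diam}\mathcal C$, and $B_d(x)$ denotes a ball intersected with $\mathcal C$. Integration in polar coordinates gives

$$\|r^{\alpha-1}\|_{L^t(B_d(x))}\le c\,d^{3/t}(r(x)+d)^{\alpha-1},\qquad 1\le t<q^*. \tag{2.1}$$

We use the plane corner expansion [17, Section 4.4]. Let $2\le t<\infty$ and $2-2/t\notin\lambda_j\mathbb N$. Near $c_j$, an $H^1$ solution of the Poisson equation with right-hand side in $L^t$ and homogeneous Dirichlet or Neumann conditions has the form

$$w=w_{\rm reg}+\sum_{0<n\lambda_j<2-2/t}a_nr_j^{n\lambda_j}\Theta(n\lambda_j\varphi),\qquad w_{\rm reg}\in W^{2,t}. \tag{2.2}$$

Here $\Theta=\sin$ or $\Theta=\cos$, respectively. The coefficients and the norm of $w_{\rm reg}$ are bounded by $c(\|\Delta'w\|_{L^t}+\|w\|_{L^2})$, with norms taken over a larger sector.

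**Lemma 2.1.** *For $f\in L^2(\mathcal C)$ one has $\|\mathcal DSf\|\le c\|f\|$.*

*Proof.* Expand $v=Sf$ in a Fourier series in $x_3$, and test the equation for the coefficient $v_\xi$ with $\xi^2\overline{v_\xi}$. This gives $\|\nabla\partial_3v\|\le\|f\|$, hence $\|\Delta'v\|\le c\|f\|$. Now apply (2.2) with $t=2$ on each slice. After multiplication by $\gamma$, the second derivatives of the singular functions are $O(r_j^{\lambda_j-\mu_j-1})$, which is square integrable. □

**Lemma 2.2.** *Let $d\le\rho_0$. Suppose that $\psi$ solves $L\psi=0$ weakly in $B_d(x)$, with the boundary condition on $\partial\mathcal C$, and that $|\psi|\le m$ there. Then*

$$d|\nabla\psi(x)|+d^2\mathcal D\psi(x)\le c\,m\,(1+d/r(x))^{1-\alpha}.$$

*Proof.* We may assume that $d$ is below a fixed small constant. There is $\epsilon_0>0$ such that the ball of radius $\epsilon_0r(x)$ about $x$ meets at most one face, across which we can reflect. For $r(x)\ge d/16$ the claim therefore follows from interior estimates.

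Let $r(x)=r_j(x)<d/16$. The problem is invariant under translations in $x_3$. Difference quotients, the Caccioppoli inequality and local boundedness of weak solutions give

$$|\partial_3^n\psi|\le c_nmd^{-n}\quad\text{on }\{y:r_j(y)<d/4,\ |y_3-x_3|<d/4\}.$$

On a slice, $w=d^n\partial_3^n\psi$ thus satisfies the boundary condition, $|w|\le cm$ and $|\Delta'w|\le cmd^{-2}$.

Put $\lambda'=\alpha+\mu_j$, so that $\lambda'\le\lambda_j$ and $\lambda'<2$. Rescale by $d$ and use (2.2) with $2-2/t>\lambda'$. The boundary conditions on two non-collinear sides force $\nabla'w_{\rm reg}(c_j)=0$. Consequently

$$|w-w(c_j)|\le cm(r/d)^{\lambda'}\qquad\text{for }r<d/8 .$$

The gradient estimate for the Poisson equation on discs of radius comparable to $r$, after reflection if necessary, yields $|\nabla'w|\le cmd^{-1}(r/d)^{\lambda'-1}$. For $n=0,1$ this bounds $\nabla'\psi$ and $\nabla'\partial_3\psi$ as required.

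The cases $n=0,2$ also bound the gradient of $\Delta'\psi=k\psi-\partial_3^2\psi$. The Schauder estimate on such discs then gives $|\nabla'^2\psi|\le cmd^{-2}(r/d)^{\lambda'-2}$. Multiplication by $\gamma\le c(r/d)^{1-\mu_j}$ finishes the proof. □

The Green function $\mathcal G$ of $L$ on $\mathcal C$ is symmetric and satisfies $|\mathcal G(x,y)|\le c|x-y|^{-1}$. This follows by integrating the Gaussian heat kernel bounds [12, Section 3.2], since $L$ is positive definite. Lemma 2.2 gives

$$|x-y|^2|\nabla_x\mathcal G(x,y)|+|x-y|^3\,\mathcal D_x\mathcal G(x,y)\le c\Big(1+\frac{|x-y|}{r(x)}\Big)^{1-\alpha}. \tag{2.3}$$

For $x_0\in\mathcal C$ and $0<\rho\le\rho_0$ we introduce the weight

$$\sigma(x)=\Big(\rho^2+|x'-x_0'|^2+\sin^2\frac{\pi(x_3-x_{0,3})}{2z_0}\Big)^{1/2}\sim\rho+|x-x_0| . \tag{2.4}$$

It satisfies $|\nabla\sigma|\le c$ and $|\nabla^2\sigma|\le c/\sigma$.

**Corollary 2.3.** *With $b=(1+\alpha)/2$, the estimate $\|\sigma^{-b}\mathcal DSf\|\le c\|\sigma^{-b}f\|$ holds uniformly in $x_0$ and $\rho$.*

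*Proof.* Let $d_i=2^i\rho$, $A_i=\{d_i\le\rho+|x-x_0|<2d_i\}$ and $f_n=f1_{A_n}$. For $n\le i+1$, Lemma 2.1 gives $\|\mathcal DSf_n\|_{L^2(A_i)}\le c\|f_n\|$. For $n\ge i+2$, (2.3) and (2.1) give

$$\|\mathcal DSf_n\|_{L^2(A_i)}\le c(d_i/d_n)^{1/2+\alpha}\|f_n\|.$$

In both cases $d_i^{-b}\|\mathcal DSf_n\|_{L^2(A_i)}\le c\,2^{-\alpha|i-n|/2}d_n^{-b}\|f_n\|$. Young's inequality for sequences proves the claim. □

**Lemma 2.4.** *Let $\|f\|_{L^\infty}\le1$ and $v=Sf$. Then*

$$|v|\le c,\qquad|\nabla v|\le cr^{\alpha-1},\qquad \mathcal Dv\le cr^{\alpha-1}+F,$$

*where $\|F\|_{L^t}\le ct$ for all $2\le t<\infty$, with $c$ independent of $t$.*

*Proof.* The first two bounds follow by integrating those for $\mathcal G$. Cover $\mathcal C$ by balls $B_i$ of bounded overlap with centres $x_i$ and radii $\epsilon_0r(x_i)/2$. Put $v_i=S(f1_{2B_i})$. Then $|v_i|\le cr(x_i)^2$. Reflection and the interior Calderón–Zygmund estimate, whose constant is $O(t)$, give

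$$\|\nabla^2v_i\|_{L^t(B_i)}\le ct|B_i|^{1/t}.$$

For $x\in B_i$, integration of (2.3) over $|x-y|\ge cr(x)$ gives $\mathcal D(v-v_i)(x)\le cr(x)^{\alpha-1}$. Take $F=c\sup_i1_{B_i}|\nabla^2v_i|$. □

## 3 Discretization

We use the meshes of [7] and allow grading at every corner. Let $\{\tau\}$ be a conforming, shape regular triangulation of $G$. With $r_{\tau,j}=\operatorname{dist}(\tau,c_j)$ and a fixed small $R>0$, its diameters satisfy

$$h_\tau\sim\begin{cases}h^{1/\mu_j},&r_{\tau,j}=0,\\ h\,r_{\tau,j}^{1-\mu_j},&0<r_{\tau,j}\le R,\\ h,&r_{\tau,j}>R\text{ for all }j.\end{cases} \tag{3.1}$$

In particular,

$$h_\tau\le ch,\qquad\|\gamma^{-1}\|_{L^2(\tau)}\le ch. \tag{3.2}$$

Divide $(0,z_0)$ into intervals of length $h$. Split each resulting prism $P$ into three tetrahedra, without new vertices, so that the mesh $\mathcal T_h$ is conforming. The splitting is otherwise arbitrary. We call such meshes *admissible*.

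Let $V_h$ be the space of continuous piecewise linear functions, vanishing on the boundary in the Dirichlet case, and let $S_h$ be the Galerkin solution operator. Let $Q_h$ be the $L^2$ projection onto piecewise constants. The discrete problem is (1.1) with $S_h$ in place of $S$ and with piecewise constant admissible controls. Its optimality system and the post-processed control are

$$\bar y_h=S_h\bar u_h,\quad \bar p_h=S_h(\bar y_h-y_d),\quad \bar u_h=\Pi(-Q_h\bar p_h/\nu),\qquad \tilde u_h=\Pi(-\bar p_h/\nu). \tag{3.3}$$

Pointwise errors will be measured with

$$\kappa_\rho(x)=\ell^2+(r(x)+\rho)^{\alpha-1}\ln\big(2+r(x)/\rho\big).$$

Note that $\kappa_h\le ch^{\alpha-1}$.

**Theorem 3.1.** *On admissible meshes, $f\in L^\infty(\Omega)$ satisfies*

$$\|(S-S_h)f\|_{L^q(\Omega)}\le c\,\varepsilon_q(h)\|f\|_{L^\infty(\Omega)},\qquad2\le q\le\infty, \tag{3.4}$$

$$|(S-S_h)f(x)|\le ch^2\kappa_h(x)\|f\|_{L^\infty(\Omega)},\qquad x\in\Omega. \tag{3.5}$$

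The proof occupies Sections 4 and 5. It also recovers the estimate

$$\|(S-S_h)f\|_{L^2(\Omega)}\le ch^2\|f\|_{L^2(\Omega)} \tag{3.6}$$

of [6]. For the control problem we set

$$M=\|\bar u\|_{L^\infty(\Omega)}+\|y_d\|_{L^\infty(\Omega)},\qquad u_h^*=\Pi(-Q_h\bar p/\nu).$$

The function $u_h^*$ takes the place of the centroid interpolant in [7, 21]. Since $\Pi$ is monotone, $\|u_h^*\|_{L^\infty}\le\|\bar u\|_{L^\infty}$. The next two statements are proved in Section 6.

**Lemma 3.2.** *On admissible meshes, $\|S(\bar u-u_h^*)\|_{L^\infty(\Omega)}\le ch^2M$.*

**Lemma 3.3.** *On admissible meshes, $\|\bar u_h-u_h^*\|_{L^2(\Omega)}\le ch^2M$.*

They lead to the main result.

**Theorem 3.4.** *Let $y_d\in L^\infty(\Omega)$, and let the meshes be admissible with $\mu_j<\lambda_j$ for all $j$. Then, for $2\le q\le\infty$,*

$$\|\bar y-\bar y_h\|_{L^q(\Omega)}+\|\bar p-\bar p_h\|_{L^q(\Omega)}+\|\bar u-\tilde u_h\|_{L^q(\Omega)}\le c\,\varepsilon_q(h)M.$$

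*Moreover,*

$$|\bar y-\bar y_h|+|\bar p-\bar p_h|+|\bar u-\tilde u_h|\le ch^2\kappa_hM\qquad\text{in }\Omega.$$

*Proof.* We use the identities

$$\bar y-\bar y_h=S(\bar u-\bar u_h)+(S-S_h)\bar u_h,\qquad \bar p-\bar p_h=S(\bar y-\bar y_h)+(S-S_h)(\bar y_h-y_d). \tag{3.7}$$

The Green function bound shows that $S$ maps $L^2$ boundedly into $L^\infty$. By Lemmas 3.2 and 3.3, $\|S(\bar u-\bar u_h)\|_{L^\infty}\le ch^2M$ and $\|\bar u_h\|_{L^2}\le cM$. With (3.6) we obtain $\|\bar y-\bar y_h\|_{L^2}\le ch^2M$. Hence the first term on the right of each identity in (3.7) is bounded by $ch^2M$ in $L^\infty$.

By (3.4), $\|\bar y_h\|_{L^\infty}\le c\|\bar u_h\|_{L^\infty}$. It follows that

$$\|\bar u_h\|_{L^\infty}\le\|u_h^*\|_{L^\infty}+\nu^{-1}\|\bar p-\bar p_h\|_{L^\infty}\le cM+ch^{1+\alpha}\|\bar u_h\|_{L^\infty}.$$

For small $h$, both $\bar u_h$ and $\bar y_h-y_d$ are therefore bounded by $cM$. Theorem 3.1 now applies to the second terms in (3.7). Finally, $|\bar u-\tilde u_h|\le\nu^{-1}|\bar p-\bar p_h|$. □

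**Theorem 3.5.** *Let $\Omega$, $\nu$, the $\mu_j<\lambda_j$ and either boundary condition be given, and let $u_a<0<u_b$. There are a Hölder continuous $y_d$ and admissible meshes with $h=2^{-n}z_0$ such that, for $2\le q\le\infty$ and large $n$,*

$$\|\bar u-\tilde u_h\|_{L^q(\Omega)}\ge c\,h^{\min\{2,\,1+\alpha+2/q\}}\qquad\text{with }c>0 .$$

The proof is given in Section 7. The constraints are inactive in this example, so it also satisfies the assumptions of [7] on the data and the active set.

**Remark 3.6.** Theorem 3.5 concerns the class of admissible meshes. Particular splittings may perform better. We do not claim that the logarithm at $q=q^*$ is necessary.

## 4 Properties of the interpolation operators and the Ritz projection

We reflect the mesh along with the functions. By uniqueness, the reflected Galerkin solution is the Galerkin solution on $\mathcal C$. It therefore suffices to prove Theorem 3.1 there.

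Let $I_h$ be nodal interpolation onto $V_h$. Let $W_h\subset V$ be the space of continuous functions that belong to $\mathcal P_1(\tau)\otimes\mathcal P_1$ on each prism. Then $I_h:W_h\to V_h$ is bijective.

**Lemma 4.1.** *Let $1\le t\le\infty$. For $w\in W_h$ and a prism $P$ over $\tau$,*

$$\|I_hw\|_{L^t(P)}\sim\|w\|_{L^t(P)},\qquad\|\nabla I_hw\|_{L^t(P)}\sim\|\nabla w\|_{L^t(P)}, \tag{4.1}$$

$$h_\tau^{-1}|w-I_hw|+|\nabla(w-I_hw)|\le ch|\partial_3\nabla'w|\quad\text{on }P. \tag{4.2}$$

*For $\chi\in V_h$, $T\in\mathcal T_h$ and $\eta\in C^2(\overline T)$,*

$$\|\eta\chi-I_h(\eta\chi)\|_{W^{1,t}(T)}\le ch\big(\|\nabla\eta\|_{L^\infty(T)}\|\nabla\chi\|_{L^t(T)}+\|\nabla^2\eta\|_{L^\infty(T)}\|\chi\|_{L^t(T)}\big). \tag{4.3}$$

*Proof.* The reference prism has finitely many splittings. On it, the seminorms $\|\nabla'w\|$ and $\|\nabla'I_hw\|$ have the same kernel, and so do $\|\partial_3w\|$ and $\|\partial_3I_hw\|$. Also, $w=I_hw$ whenever the constant vector $\partial_3\nabla'w$ vanishes. Scaling $x'$ and $x_3$ separately gives (4.1) and (4.2).

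Every tetrahedron has one vertical edge and two horizontal edges parallel to different sides of $\tau$. These three directions are uniformly independent. The derivative of $\eta\chi-I_h(\eta\chi)$ along an edge vanishes somewhere on that edge. Hence the gradient of this function is bounded by $ch\|\nabla^2(\eta\chi)\|_{L^\infty(T)}$. Since $\|\chi\|_{L^\infty(T)}\le c|T|^{-1/t}\|\chi\|_{L^t(T)}$, (4.3) follows. □

We next construct a quasi-interpolant; see [1, 6] for related operators. Define $C'$ on the triangulation of $G$ by assigning to each node the value of the $L^2$ projection onto $\mathcal P_1$ on one adjacent triangle, and the value zero to Dirichlet nodes. Let $C_3$ be the corresponding periodic operator in $x_3$. Then $C_h=C'C_3$ is a projection onto $W_h$. Put $E_h=I_hC_h$. The patch of elements touching $\tau$ or $P$ is denoted by $\hat\tau$ or $\hat P$.

**Lemma 4.2.** *Let $X\in\{C_h,E_h\}$, and let $v$ vanish on $\partial\mathcal C$ in the Dirichlet case. Whenever the right-hand sides are finite,*

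$$h^{-1}\|v-Xv\|_{L^t(P)}+\|\nabla Xv\|_{L^t(P)}\le c\|\nabla v\|_{L^t(\hat P)},\qquad1<t<\infty, \tag{4.4}$$

$$h^{-1}\|v-Xv\|_{L^t(P)}+\|\nabla(v-Xv)\|_{L^t(P)}+h\|\partial_3\nabla'C_hv\|_{L^t(P)}\le ch\|\mathcal Dv\|_{L^t(\hat P)},\qquad2\le t<\infty. \tag{4.5}$$

*Proof.* The operators $C'$ and $C_3$ act on shape regular meshes. They are locally stable in the $L^t$ norm and the $W^{1,t}$ seminorm, and have the usual local approximation properties.

For $t\ge2$ let $1/\hat t=1/t+1/2$. In the plane, $W^{2,\hat t}$ embeds into $W^{1,t}\cap C^0$. The Bramble–Hilbert lemma, Hölder's inequality and (3.2) give

$$h_\tau^{-1}\|w-C'w\|_{L^t(\tau)}+\|\nabla'(w-C'w)\|_{L^t(\tau)}\le c\|\nabla'^2w\|_{L^{\hat t}(\hat\tau)}\le ch\|\gamma\nabla'^2w\|_{L^t(\hat\tau)}.$$

This includes triangles with Dirichlet nodes, because $C'w=w$ at those nodes. Now use

$$v-C_hv=(v-C_3v)+C_3(v-C'v)=(v-C'v)+C'(v-C_3v).$$

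Apply $\nabla'$, which commutes with $C_3$, to the first splitting. Apply $\partial_3$, which commutes with $C'$, to the second. The stability of the two factors also gives $\|\partial_3\nabla'C_hv\|_{L^t(P)}\le c\|\partial_3\nabla'v\|_{L^t(\hat P)}$. This proves both estimates for $C_h$.

For $E_h$, use (4.2) and the inverse inequality $h\|\partial_3\nabla'w\|_{L^t(P)}\le c\|\nabla'w\|_{L^t(P)}$ on $W_h$. □

Lemmas 2.1 and 4.2 imply (3.6) by the Aubin–Nitsche argument. Next, let $\beta=b+1=(3+\alpha)/2$ and

$$|||w|||=\|\sigma^\beta\nabla w\|+\|\sigma^{\beta-1}w\| .$$

For $\rho\ge h$, the weight $\sigma$ is comparable to a constant on each patch. Hence (4.5) gives

$$|a(v-E_hv,w)|\le ch\|\sigma^{-\beta}\mathcal Dv\|\;|||w|||. \tag{4.6}$$

**Lemma 4.3.** *Let $h\le\rho\le\rho_0$, and let $g_h\in V_h$ be the Ritz projection of $g\in V$. Then $|||g-g_h|||\le c\,|||g-E_hg|||$.*

*Proof.* It suffices to treat $\rho\ge\theta h$ for a fixed large $\theta$, since replacing $\rho$ by $\max\{\rho,\theta h\}$ gives an equivalent weight. The constants in this proof are independent of $\theta$.

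Put $z=g-g_h$, $\chi=E_hg-g_h$ and $w=\sigma^{2\beta}\chi$. By (4.3),

$$\|\sigma^{-\beta}\nabla(w-I_hw)\|+\|\sigma^{-\beta}(w-I_hw)\|\le c\theta^{-1}|||\chi|||.$$

Galerkin orthogonality gives $a(\chi,w)=a(\chi,w-I_hw)+a(E_hg-g,I_hw)$. By the product rule,

$$\|\sigma^\beta\nabla\chi\|^2\le c\,|||\chi|||\,\big(\theta^{-1}|||\chi|||+|||g-E_hg|||+\|\sigma^b\chi\|\big).$$

For large $\theta$ we conclude that $|||z|||\le c\,|||g-E_hg|||+c\|\sigma^bz\|$.

Let $\psi=S(\sigma^{2b}z)$. By (4.6), $\sigma\ge\theta h$ and Corollary 2.3,

$$\|\sigma^bz\|^2=a(\psi-E_h\psi,z)\le c\theta^{-1}\|\sigma^{-b}\mathcal D\psi\|\,|||z|||\le c\theta^{-1}\|\sigma^bz\|\,|||z|||.$$

Thus the term $\|\sigma^bz\|$ can be absorbed. □

**Lemma 4.4.** *There is $s\in(2,\min\{3,q^*\})$, independent of $h$, such that with $s'=s/(s-1)$*

$$\|w_h\|_{W^{1,s}}\le c\sup_{0\ne\chi\in V_h}\frac{a(w_h,\chi)}{\|\chi\|_{W^{1,s'}}}\qquad\text{for all }w_h\in V_h.$$

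*Proof.* Let $V^t$ be $W_0^{1,t}(\mathcal C)$ or $W^{1,t}(\mathcal C)$, according to the boundary condition. Since $\mathcal C$ is Lipschitz, the spaces $V^t$ and $(V^{t'})^*$ form complex interpolation scales. Define

$$\langle A_hv,w\rangle=a(E_hv,E_hw)+a(v-C_hv,w-C_hw).$$

By (4.4), $A_h:V^t\to(V^{t'})^*$ is uniformly bounded for $3/2\le t\le3$. By (4.1), it is uniformly coercive for $t=2$.

We use Shneiberg's theorem in the quantitative form of [9, Appendix]. If an operator between two complex interpolation scales is bounded below at an interior parameter, then it is bounded below in a neighbourhood of that parameter. The neighbourhood and the new bound depend only on the parameter and the given upper and lower bounds. Thus $\|w\|_{V^s}\le c\|A_hw\|_{(V^{s'})^*}$ for a fixed $s>2$ close to $2$.

Choose $w\in W_h$ with $I_hw=w_h$. Then $\langle A_hw,v\rangle=a(w_h,E_hv)$, and the claim follows from (4.1) and (4.4). □

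## 5 Proof of the finite element error estimates

Let $\|f\|_{L^\infty}\le1$, $v=Sf$, $v_h=S_hf$ and $e=v-v_h$. Define

$$N_\rho(x)=\sup_{d\ge\rho}d^{-3/2}\|\mathcal Dv\|_{L^2(B_d(x))}.$$

Use Lemma 2.4 and (2.1), and estimate $F$ by Hölder's inequality with exponent $\ell$. For $d\ge h$ and $t\in\{2,s\}$ this gives

$$d^{-3/t}\|\mathcal Dv\|_{L^t(B_d(x))}+N_d(x)\le c\big((r(x)+d)^{\alpha-1}+\ell\big). \tag{5.1}$$

We need a hierarchy of isotropic *cells*, unrelated to $\mathcal T_h$. The coarsest cells are the products of the triangles of a fixed triangulation of $G$ with $(0,z_0)$ and $(z_0,2z_0)$. Each cell is divided into eight cells of equal volume by midpoint refinement of the triangle and bisection of the interval. We stop at a level on which all diameters lie between $h$ and $ch$. The mean of $e$ over a cell $K$ is denoted by $e_K$.

**Lemma 5.1.** *For $x_0\in\mathcal C$ and $h\le\rho\le\rho_0$,*

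$$\|\nabla e\|_{L^2(B_\rho(x_0))}\le ch\rho^{3/2}N_\rho(x_0). \tag{5.2}$$

*For a cell $K\ni x_0$ of diameter $\rho$,*

$$\|e-e_K\|_{L^2(K)}\le ch^2\rho^{3/2}N_\rho(x_0). \tag{5.3}$$

*Proof.* Since $\beta>3/2$, summation over dyadic shells gives $\|\sigma^{-\beta}\mathcal Dv\|\le c\rho^{3/2-\beta}N_\rho(x_0)$. For any $g\in V$, Galerkin orthogonality, (4.6) and Lemma 4.3 therefore yield

$$|a(e,g)|=|a(v-E_hv,g-g_h)|\le ch\rho^{3/2-\beta}N_\rho(x_0)\,|||g-E_hg|||. \tag{5.4}$$

To prove (5.2), let $\Phi$ be a vector field supported in $B_\rho(x_0)$ with $\|\Phi\|=1$. Define $g$ by $a(w,g)=(\nabla w,\Phi)$ for all $w\in V$. Then $\|\nabla g\|\le1$. For $d=|x-x_0|\ge2\rho$, (2.3) and (2.1) give

$$|g(x)|\le\|\nabla_y\mathcal G(x,\cdot)\|_{L^2(B_\rho(x_0))}\le c\rho^{1/2+\alpha}d^{-1-\alpha}. \tag{5.5}$$

By Lemma 2.2 and (2.1), the $L^2$ norm of $\mathcal Dg$ on the shell $d\le|x-x_0|<2d$, $d\ge4\rho$, is at most $c\rho^{1/2+\alpha}d^{-3/2-\alpha}$. Since $\beta<3/2+\alpha$,

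$$\|\sigma^\beta\mathcal Dg\|_{L^2(\mathcal C\setminus B_{4\rho}(x_0))}\le c\rho^{\beta-1}. \tag{5.6}$$

Use (4.4) on the prisms whose patch meets $B_{4\rho}(x_0)$, and (4.5) on the others. We find $|||g-E_hg|||\le c\rho^\beta$, and (5.4) gives (5.2).

To prove (5.3), let $g=S\phi$, where $\phi$ is supported in $K$, has mean zero and satisfies $\|\phi\|=1$. By the Poincaré inequality on $K$, (5.5) and (5.6) hold with an additional factor $\rho$. Together with Lemma 2.1 on $B_{4\rho}(x_0)$, this gives $\|\sigma^\beta\mathcal Dg\|\le c\rho^\beta$. Hence $|||g-E_hg|||\le ch\rho^\beta$ by (4.5), and (5.4) gives (5.3). □

The next lemma passes from integrals on the scale $h$ to stronger norms. Its constant does not depend on the aspect ratio of the elements.

**Lemma 5.2.** *Let $K$ be a finest cell, $x\in K$, and $B=B_{c_0h}(x)$ with a sufficiently large fixed $c_0$. If either $t=2$ and $2\le q<\infty$, or $t=s$ and $q=\infty$, then*

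$$h^{-3/q}\|e-e_K\|_{L^q(K)}\le chY,\qquad Y:=h^{-3/t}\big(\|\nabla e\|_{L^t(B)}+h\|\mathcal Dv\|_{L^t(B)}\big).$$

*Proof.* Write $K=K'\times K''$ and $e=w_1+w_2$ with $w_1=v-C_hv$ and $w_2=C_hv-v_h$. For $z\in K''$, the one-dimensional trace inequality and (4.5) give

$$\|\nabla'w_1(\cdot,z)\|_{L^t(K')}\le ch^{-1/t}\big(\|\nabla'w_1\|_{L^t(K)}+h\|\partial_3\nabla'w_1\|_{L^t(K)}\big)\le ch^{2/t}Y.$$

The function $w_2$ is a polynomial of degree at most two on each of the three tetrahedra of a prism $P$, and each of these has volume $|P|/3$. Thus

$$\|\nabla'w_2(\cdot,z)\|_{L^t(\tau)}\le|\tau|^{1/t}\|\nabla'w_2\|_{L^\infty(P)}\le ch^{-1/t}\|\nabla'w_2\|_{L^t(P)}.$$

Summing over the triangles that meet $K'$ and using (4.5), we obtain $\|\nabla'e(\cdot,z)\|_{L^t(K')}\le ch^{2/t}Y$.

The mean of $e(\cdot,z)$ over $K'$ differs from $e_K$ by at most $|K'|^{-1}\|\partial_3e\|_{L^1(K)}\le chY$. The two-dimensional Sobolev–Poincaré inequality on $K'$ completes the proof. □

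*Proof of Theorem 3.1.* **Step 1: finite $q$.** The case $q=2$ is (3.6), so let $2<q<\infty$. Lemma 5.2 and (5.2) give, for every finest cell,

$$\|e-e_K\|_{L^q(K)}\le ch^2|K|^{1/q}\inf_KN_h. \tag{5.7}$$

Let $\bar e$ be equal to $e_K$ on each finest cell. By (5.3), its dyadic sharp function satisfies

$$\bar e^\#(x):=\sup_{K\ni x}\frac1{|K|}\int_K|\bar e-e_K|\le ch^2N_h(x).$$

The dyadic Fefferman–Stein inequality [15] states that $\|\bar e-e_{K_0}\|_{L^q(K_0)}\le c\|\bar e^\#\|_{L^q(K_0)}$ on a coarsest cell $K_0$. It applies because the cells have the same tree structure and volume ratios as dyadic cubes. Moreover, $|e_{K_0}|\le ch^2$ by (3.6). Together with (5.7),

$$\|e\|_{L^q}\le ch^2\big(1+\|N_h\|_{L^q}\big).$$

By Lemma 2.4 and (2.1), $N_h\le c(r+h)^{\alpha-1}+c\,\mathcal M(F^2)^{1/2}$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. The last term is bounded in $L^q$ since $q>2$. Finally, $h^2\|(r+h)^{\alpha-1}\|_{L^q}\le c\,\varepsilon_q(h)$. This proves (3.4) for $q<\infty$.

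**Step 2: local means.** Let $K\ni x$ be a finest cell. Compare the means over its successive ancestors, using (5.3) and (5.1). With $d$ running over the dyadic multiples of $h$ up to $\rho_0$,

$$|e_K|\le ch^2+ch^2\sum_d\big((r(x)+d)^{\alpha-1}+\ell\big)\le ch^2\kappa_h(x). \tag{5.8}$$

By (5.7), also $h^{-3/s}\|e\|_{L^s(K)}\le ch^2\kappa_h(x)$.

**Step 3: local gradients in $L^s$.** Let $\rho=\theta h$ with a large fixed $\theta$. In this step $c$ is independent of $\theta$, whereas $c_\theta$ may depend on it. Fix $x_0$, and put

$$e_h=E_hv-v_h,\qquad [w]_t=\rho^{-3/t}\|w\|_{L^t(B_{4\rho}(x_0))}.$$

Step 2, (5.2), (4.5) and (5.1) give

$$\rho^{-1}[e_h]_s+[\nabla e_h]_2+[\nabla(v-E_hv)]_s+[v-E_hv]_s\le c_\theta h\kappa_\rho(x_0). \tag{5.9}$$

Choose a cut-off function $\eta$ that equals one on $B_{2\rho}(x_0)$, vanishes outside $B_{3\rho}(x_0)$ and satisfies $|\nabla^n\eta|\le c\rho^{-n}$ for $n\le2$. Let $\chi\in V_h$ with $\|\chi\|_{W^{1,s'}}=\rho^{3/s'}$. Then $[\nabla\chi]_{s'}\le1$. The Sobolev embedding on $\mathcal C$ and Hölder's inequality give $[\chi]_{s'}+[\chi]_2\le c\rho$. By Galerkin orthogonality,

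$$\begin{aligned}a(I_h(\eta e_h),\chi)={}&a(I_h(\eta e_h)-\eta e_h,\chi)+\int_{\mathcal C}\nabla\eta\cdot(e_h\nabla\chi-\chi\nabla e_h)\\&+a(e_h,\eta\chi-I_h(\eta\chi))+a(E_hv-v,I_h(\eta\chi)).\end{aligned}$$

Estimate the product $\chi\nabla e_h$ by the Cauchy–Schwarz inequality, and all other products by Hölder's inequality with exponents $s,s'$. With (4.3) and (5.9) we get

$$\rho^{-3}|a(I_h(\eta e_h),\chi)|\le c\theta^{-1}[\nabla e_h]_s+c_\theta h\kappa_\rho(x_0).$$

Since $I_h(\eta e_h)=e_h$ on $B_\rho(x_0)$, Lemma 4.4 implies

$$\rho^{-3/s}\|\nabla e_h\|_{L^s(B_\rho(x_0))}\le c\theta^{-1}[\nabla e_h]_s+c_\theta h\kappa_\rho(x_0).$$

Divide by $\kappa_\rho(x_0)$, and let $H<\infty$ be the supremum of the resulting left-hand side over $x_0$. The ball $B_{4\rho}(x_0)$ is covered by a bounded number of balls of radius $\rho$. The values of $\kappa_\rho$ on it are comparable, uniformly in $\theta$. Hence $H\le c\theta^{-1}H+c_\theta h$.

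Fixing $\theta$ large gives $H\le ch$. With (4.5) and (5.1), we conclude that

$$h^{-3/s}\|\nabla e\|_{L^s(B_{c_0h}(x))}\le ch\kappa_h(x).$$

Lemma 5.2 with $t=s$, together with (5.1) and (5.8), now proves (3.5). Since $\kappa_h\le ch^{\alpha-1}$, estimate (3.4) follows for $q=\infty$. □

## 6 Proof of the supercloseness of $u_h^*$ and $\bar u_h$

*Proof of Lemma 3.2.* By reflection it suffices to show

$$\Big|\int_\Omega g\,(\bar u-u_h^*)\Big|\le ch^2M\qquad\text{for }g=\mathcal G(x_0,\cdot),\quad x_0\in\mathcal C.$$

Let $\sigma$ be the weight (2.4) with $\rho=h$. Lemma 2.4, applied to $\bar p$, and (2.1) give

$$\|\nabla\bar p\|_{L^2(B_d(x_0))}+\|\mathcal D\bar p\|_{L^2(B_d(x_0))}\le cMd^{1/2+\alpha}.$$

Furthermore, $|\nabla^2\bar p|\le c\gamma^{-1}\mathcal D\bar p$ and $\|\gamma^{-1}\|_{L^2(B_d(x_0))}\le cd^{1/2}$. Summation over dyadic shells yields

$$\|\sigma^{-b}\nabla\bar p\|+\int_\Omega\big(\sigma^{-2}|\nabla\bar p|+\sigma^{-1}|\nabla^2\bar p|\big)\le cM. \tag{6.1}$$

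We first prove a weighted form of the truncation estimate in [24]. Let $u_0\in\{u_a,u_b\}$ and $w=-\bar p/\nu-u_0$. Let $\Phi$ be smooth and convex, with $0\le\Phi'\le1$ and bounded $\Phi''$. The function $\sigma^{-1}(\Phi'(w)-\Phi'(-u_0))$ is an admissible test function in the adjoint equation for both boundary conditions. Testing with it gives

$$\int_\Omega\sigma^{-1}\Phi''(w)|\nabla w|^2\le c\int_\Omega\big(\sigma^{-1}|\Delta w|+\sigma^{-2}|\nabla w|\big)\le cM.$$

Now $\nabla^2\Phi(w)=\Phi'(w)\nabla^2w+\Phi''(w)\nabla w\otimes\nabla w$. Let $\Phi$ tend to the positive part, and use $w_-=w_+-w$. By lower semicontinuity, $\nabla^2w_\pm$ are measures with

$$\int_\Omega\sigma^{-1}\,d|\nabla^2w_\pm|\le cM. \tag{6.2}$$

On each open tetrahedron $T$, one of $w_+$ and $w_-$ vanishes on at least half of $T$. Its gradient vanishes almost everywhere on the same set. For $z\in BV(T)$ vanishing on half of $T$, an affine transformation to the reference element gives $\|z\|_{L^1(T)}\le ch|\nabla z|(T)$. Applying this inequality twice, we find

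$$\int_Tw_+-\Big(\int_Tw\Big)_+=\min\Big\{\int_Tw_+,\int_Tw_-\Big\}\le ch^2\big(|\nabla^2w_+|(T)+|\nabla^2w_-|(T)\big).$$

Since $\Pi(z)=u_a+(z-u_a)_+-(z-u_b)_+$, it follows from (6.2) that

$$\sum_T\max_T\sigma^{-1}\,\Big|\int_T(\bar u-u_h^*)\Big|\le ch^2M. \tag{6.3}$$

The elements at distance less than $h$ from $x_0$ contribute at most $cM\int_{B_{ch}(x_0)}|g|\le ch^2M$ to the integral under consideration. On the other elements $|g|\le c\sigma^{-1}$, and

$$\int_Tg(\bar u-u_h^*)=\int_T(g-Q_hg)(\bar u-Q_h\bar u)+(Q_hg)|_T\int_T(\bar u-u_h^*).$$

The last terms are summed by (6.3). By the Poincaré inequality on convex sets and $|\nabla\bar u|\le|\nabla\bar p|/\nu$, the sum of the first terms is at most

$$ch^2\|\sigma^b\nabla g\|_{L^2(\mathcal C\setminus B_h(x_0))}\|\sigma^{-b}\nabla\bar p\|.$$

By (2.3) and (2.1), the $L^2$ norm of $\nabla g$ on a shell of radius $d$ is $O(d^{-1/2})$. Since $b>1/2$, the first norm is bounded. The second is bounded by (6.1). □

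*Proof of Lemma 3.3.* Put $z_h=\bar u_h-u_h^*$ and $p_h^*=S_h(S_hu_h^*-y_d)$. The inequality $|\Pi\xi-\Pi\eta|^2\le(\xi-\eta)(\Pi\xi-\Pi\eta)$ gives, with norms and products over $\Omega$,

$$\nu\|z_h\|^2\le(\bar p-\bar p_h,z_h)=(\bar p-p_h^*,z_h)-\|S_hz_h\|^2.$$

Thus $\nu\|z_h\|\le\|\bar p-p_h^*\|$. Moreover,

$$\bar p-p_h^*=(S-S_h)(\bar y-y_d)+S_h\big[S(\bar u-u_h^*)+(S-S_h)u_h^*\big].$$

The claim follows from (3.6), Lemma 3.2 and the $L^2$ stability of $S_h$. □

## 7 An example with the exact convergence order

*Proof of Theorem 3.5.* Choose a corner with $\lambda_j-\mu_j=\alpha$, move it to the origin and drop the index $j$. Then $\lambda\in(1/2,2)\setminus\{1\}$.

**The data.** Let $\Psi=|x'|^\lambda\Theta(\lambda\varphi)$. Let $\eta$ be a smooth radial cut-off function that equals one near the corner and is supported where $G$ is a sector. Let $\zeta\in C_c^\infty(0,z_0)$ equal one on $[z_0/3,2z_0/3]$. Set

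$$\bar p=\epsilon\,\eta(x')\zeta(x_3)\Psi(x'),\qquad \bar u=-\bar p/\nu,\qquad y_d=S\bar u-L\bar p .$$

Fix $\epsilon>0$ so small that the values of $\bar u$ lie in a compact subset of $(u_a,u_b)$. Then (1.2) holds, and $y_d$ is Hölder continuous because $\Psi$ is harmonic. By Theorem 3.4, $\tilde u_h=-\bar p_h/\nu$ for small $h$. It suffices to bound $\bar p-\bar p_h$ from below.

**The mesh.** We use the graded refinement of [10]. Start with a triangulation of $G$ in which each triangle contains at most one corner. Divide every triangle into four, $n$ times in succession. An edge issuing from $c_j$ is divided at the fraction $2^{-1/\mu_j}$ of its length from $c_j$, and every other edge at its midpoint. The resulting triangulation satisfies (3.1) with $h=2^{-n}z_0$.

Take an initial triangle at the origin, and let $\tau_0$ be one of its three children that do not touch the origin. Write the vertices of $\tau_0$ as $x'$, $x'+\xi_1$, $x'+\xi_1+\xi_2$, where the angle at the second vertex is not a right angle. Thus $\xi_1\cdot\xi_2\ne0$. Choose a linear functional that is positive on $\xi_1$ and $\xi_2$ and is constant on no mesh edge. It orders the vertices of every triangle as $A<B<C$.

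Each layer lies between the levels $x_3=mh$ and $x_3=m'h$, with $m$ even and $m'=m\pm1$. Split the prism over $ABC$ into

$$[A_m,B_m,C_m,C_{m'}],\qquad[A_m,B_m,B_{m'},C_{m'}],\qquad[A_m,A_{m'},B_{m'},C_{m'}]. \tag{7.1}$$

This gives an admissible mesh in which consecutive layers are mirror images.

There is a fixed interior ball on which $|\nabla^2\bar p|\ge c>0$. The elements there are isotropic of size $h$, so $\|\bar p-\bar p_h\|_{L^q}\ge ch^2$.

It remains to prove the lower bound $ch^{1+\alpha+2/q}$. If $\mu=1$, the tetrahedra at the edge are scaled copies of finitely many fixed ones. Since $\Psi$ is homogeneous of degree $\lambda=1+\alpha$ and is not affine, its distance from affine functions in $L^q$ on each of them is at least $ch^{\lambda+3/q}$. Summation along the middle third of the edge proves the bound. From now on let $\mu<1$.

**The difference scheme.** Put $i=\lfloor\mu n\rfloor$ and $d=2^{-i/\mu}\sim h$. On $d\tau_0$ the triangulation is a uniform lattice with edge vectors $\delta\xi_1$, $\delta\xi_2$ and $\delta(\xi_1+\xi_2)$, where

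$$\delta=2^{i+1-n}d\sim h^{2-\mu}=o(h).$$

Let $\mathsf A\sim\delta^2$ be twice the area of a lattice triangle. Let $(g^{ab})$ be the inverse of the matrix $(\xi_a\cdot\xi_b)$. Then $g^{12}\ne0$ and $\Delta'=\sum_{a,b}g^{ab}\partial_{\xi_a}\partial_{\xi_b}$. Define

$$D_av(x')=\frac{v(x'+\delta\xi_a/2)-v(x'-\delta\xi_a/2)}\delta,\qquad \mathsf Tv(x')=v\big(x'+\delta(\xi_1+\xi_2)/2\big).$$

In complex notation, $\Psi_3:=\partial_{\xi_1}\partial_{\xi_2}\partial_{\xi_1+\xi_2}\Psi$ is the real or imaginary part of

$$\lambda(\lambda-1)(\lambda-2)\,\xi_1\xi_2(\xi_1+\xi_2)\,(x_1+\mathrm ix_2)^{\lambda-3}.$$

Hence there is a closed disc in the interior of $\tau_0$ on which $\Psi_3$ has no zero. Choose a smooth $\phi_0\ge0$, $\phi_0\not\equiv0$, supported in this disc, and put $\phi=\phi_0(\cdot/d)$.

Let $m$ be even with $[(m-1)h,(m+1)h]\subset[z_0/3,2z_0/3]$, and set $U_m=d\tau_0\times((m-1)h,(m+1)h)$. Let $w\in V_h$ have the nodal values $\phi$ on level $m$ and vanish at all other nodes. For $v\in V_h$, denote the values on level $l$ by $v_l$. We claim that, with sums over the lattice nodes,

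$$\begin{aligned}(\nabla v,\nabla w)={}&\frac{\mathsf A}h\sum\phi\,(2v_m-v_{m-1}-v_{m+1})-h\mathsf A\sum\phi\,(g^{11}D_1^2+g^{22}D_2^2)v_m\\&-\frac{h\mathsf Ag^{12}}3\sum\phi\,D_1D_2\big[2(\mathsf T+\mathsf T^{-1})v_m+\mathsf T(v_{m-1}+v_{m+1})\big].\end{aligned} \tag{7.2}$$

Indeed, every tetrahedron has volume $h\mathsf A/6$, and every vertical edge belongs to six tetrahedra. This gives the first term.

For the horizontal part, consider a triangle with $B-A=\delta\xi_1$ and $C-B=\delta\xi_2$. On the first tetrahedron in (7.1), $\nabla'v\cdot\nabla'w$ equals

$$(g^{11}D_1v_m+g^{12}\mathsf TD_2v_m)D_1\phi+(g^{22}D_2v_m+g^{12}\mathsf T^{-1}D_1v_m)D_2\phi,$$

where the two products are evaluated at the midpoints of $AB$ and $BC$, respectively. On the second tetrahedron it equals $(g^{11}D_1v_m+g^{12}\mathsf TD_2v_{m'})D_1\phi$ at the midpoint of $AB$. On the third it vanishes. For the other type of lattice triangle, the indices $1$ and $2$ are interchanged. Adding the two layers and summing by parts proves (7.2).

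**The lower bound.** Take $v=I_h\bar p$ in (7.2). Its nodal values are those of $\epsilon\Psi$ on all three levels. We have the Taylor expansion

$$4\mathsf T+2\mathsf T^{-1}=6+\delta\,\partial_{\xi_1+\xi_2}+O(\delta^2).$$

Since $\Delta'\Psi=0$ and $|\nabla'^4\Psi|\le ch^{\lambda-4}$ on $d\tau_0$, it follows that

$$(\nabla I_h\bar p,\nabla w)=-\frac{\epsilon g^{12}}3\,h\delta\,\mathsf A\sum\phi\,\Psi_3+O(\delta^2h^{\lambda-1}).$$

By homogeneity, $|\mathsf A\sum\phi\,\Psi_3|\sim h^{\lambda-1}$. As $\delta=o(h)$, we obtain

$$|(\nabla I_h\bar p,\nabla w)|\ge c\,\delta h^\lambda\ge ch^{2+\alpha}.$$

On the other hand, $\bar y_h$, $\bar p_h$ and $y_d$ are uniformly bounded, so

$$(\nabla\bar p_h,\nabla w)=(\bar y_h-y_d-k\bar p_h,w)=O(h^3).$$

Since $\alpha<1$, the function $v=I_h\bar p-\bar p_h$ satisfies $|(\nabla v,\nabla w)|\ge ch^{2+\alpha}$.

For this $v$, move the horizontal differences in (7.2) onto $\phi$, whose second derivatives are $O(h^{-2})$. Equivalence of norms on each tetrahedron gives

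$$|(\nabla v,\nabla w)|\le c\,\frac{\delta^2}h\sum_{|l-m|\le1}\ \sum_{\text{nodes in }d\tau_0}|v_l|\le ch^{-2}\|v\|_{L^1(U_m)}.$$

Thus $\|I_h\bar p-\bar p_h\|_{L^1(U_m)}\ge ch^{4+\alpha}$. Because $\bar p$ is independent of $x_3$ on $U_m$, the interpolation error is of higher order:

$$\|\bar p-I_h\bar p\|_{L^1(U_m)}\le ch^3\delta^2h^{\lambda-2}\le ch^{4+\alpha}h^{1-\mu}.$$

The number of the disjoint sets $U_m$ is of order $h^{-1}$. Their union $U$ therefore satisfies $|U|\le ch^2$ and $\|\bar p-\bar p_h\|_{L^1(U)}\ge ch^{3+\alpha}$. Hölder's inequality gives

$$\|\bar p-\bar p_h\|_{L^q(\Omega)}\ge ch^{1+\alpha+2/q}.\qquad\square$$

**Remark 7.1.** If $\mu\le\lambda/2$, the plane nodal interpolant of $\eta\Psi$ has error $O(h^2)$ in the maximum norm, and its gradient is $O(h/h_\tau)$ on $\tau$. This follows from (3.1) and the standard local estimates [11]. By (4.2), $\|\bar p-I_h\bar p\|_{L^\infty}\le ch^2$ in the example. The order $1+\alpha$ is then caused by the Galerkin equations on the split prisms, although the space $V_h$ contains second order approximations.

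## References

[1] Th. Apel. Interpolation of non-smooth functions on anisotropic finite element meshes. *M2AN Math. Model. Numer. Anal.*, 33:1149–1185, 1999.

[2] Th. Apel, A. L. Lombardi, and M. Winkler. Anisotropic mesh refinement in polyhedral domains: error estimates with data in $L^2(\Omega)$. arXiv:1303.2960.

[3] Th. Apel, J. Pfefferer, S. Rogovs, and M. Winkler. $L^\infty$-error estimates for Neumann boundary value problems on graded meshes. arXiv:1804.10904.

[4] Th. Apel, A. Rösch, and D. Sirch. $L^\infty$-error estimates on graded meshes with application to optimal control. *SIAM J. Control Optim.*, 48:1771–1796, 2009.

[5] Th. Apel, A. Rösch, and G. Winkler. Optimal control in non-convex domains: a priori discretization error estimates. *Calcolo*, 44:137–158, 2007.

[6] Th. Apel and D. Sirch. $L^2$-error estimates for Dirichlet and Neumann problems on anisotropic finite element meshes. *Appl. Math.*, 56:177–206, 2011.

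[7] Th. Apel, D. Sirch, and G. Winkler. Error estimates for control constrained optimal control problems: Discretization with anisotropic finite element meshes. Preprint, December 2008.

[8] Th. Apel and G. Winkler. Optimal control under reduced regularity. *Appl. Numer. Math.*, 59:2050–2064, 2009.

[9] P. Auscher, S. Bortz, M. Egert, and O. Saari. Nonlocal self-improving properties: a functional analytic approach. *Tunis. J. Math.*, 1:151–183, 2019.

[10] C. Băcuţă, V. Nistor, and L. T. Zikatanov. Improving the rate of convergence of 'high order finite elements' on polygons and domains with cusps. *Numer. Math.*, 100:165–184, 2005.

[11] S. C. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods*. Springer, third edition, 2008.

[12] E. B. Davies. *Heat Kernels and Spectral Theory*. Cambridge University Press, 1989.

[13] L. Diening, J. Rolfes, and A. J. Salgado. Pointwise gradient estimate of the Ritz projection. arXiv:2305.03575.

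[14] R. G. Durán. A note on the convergence of linear finite elements. *SIAM J. Numer. Anal.*, 25:1032–1036, 1988.

[15] C. Fefferman and E. M. Stein. $H^p$ spaces of several variables. *Acta Math.*, 129:137–193, 1972.

[16] H. Gao and W. Qiu. The pointwise stabilities of piecewise linear finite element method on non-obtuse tetrahedral meshes of nonconvex polyhedra. arXiv:2103.05223.

[17] P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

[18] M. Hinze. A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.*, 30:45–61, 2005.

[19] N. Kopteva. Linear finite elements may be only first-order pointwise accurate on anisotropic triangulations. *Math. Comp.*, 83:2061–2070, 2014.

[20] N. Kopteva. How accurate are finite elements on anisotropic triangulations in the maximum norm? arXiv:1811.05353.

[21] C. Meyer and A. Rösch. Superconvergence properties of optimal control problems. *SIAM J. Control Optim.*, 43:970–985, 2004.

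[22] N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa (3)*, 17:189–206, 1963.

[23] R. Rannacher and R. Scott. Some optimal error estimates for piecewise linear finite element approximations. *Math. Comp.*, 38:437–445, 1982.

[24] G. Savaré. On the regularity of the positive part of functions. *Nonlinear Anal.*, 27:1055–1074, 1996.
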